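# Negative Curvature in Place of Robinson's Condition: An Augmented Lagrangian Method for Degenerate Constraints and Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Zhang formulated sparse principal component analysis (PCA) with orthogonality and correlation constraints, and solved it by an augmented Lagrangian method for nonsmooth programs. The accumulation points of their method are feasible, and are stationary under Robinson's condition. They asked whether this condition holds at every feasible point of their formulation. We show that it does not, and that their method can then converge to a nonstationary point. We extend their theorem by adding a weak curvature test to the subproblems. Stationarity then follows from a *saddle condition* on the constraints. This condition is strictly weaker than the local error bound, does not imply Abadie's condition, and allows Lagrange multipliers not to exist. The tolerance in the test may grow at any rate below the cube root of the penalty parameter, and this rate is sharp. A second-order form of Robinson's condition also bounds the multipliers. For sparse PCA with positive correlation thresholds and at least twice as many variables as components, every accumulation point is stationary, whatever the covariance matrix.

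## 1 Introduction

Principal component analysis summarizes many variables by a few uncorrelated linear combinations with orthogonal loading vectors. Sparse PCA also asks that each combination involve few variables. Lu and Zhang [14] proposed a formulation that imposes orthogonality and limits correlation through explicit constraints.

To solve it, they designed an augmented Lagrangian method for minimizing a smooth function plus a convex function under smooth constraints. A known feasible point keeps the augmented Lagrangian below a fixed level, and the penalty parameter grows faster than the multipliers. Their main result [14, Theorem 3.3] says that every accumulation point is feasible. If Robinson's condition holds there, the corresponding multipliers are bounded and the point satisfies the Karush–Kuhn–Tucker (KKT) conditions.

Later work weakened Robinson's condition for related methods, using constant positive linear dependence conditions [1, 10] and sequential conditions [3, 11]. Andreani, Haeser, Prado and Secchin [5] proved that the local error bound is the weakest condition that bounds the multipliers of the safeguarded first-order method. They also identified it with a Polyak–Łojasiewicz inequality for the constraint violation. Kanzow and Krüger [13] extended the boundedness result to locally Lipschitz objectives.

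Second-order methods were studied in [2, 4, 6], with the aim of reaching KKT points that satisfy a second-order necessary condition. For smooth programs with complementarity constraints, Andreani, Secchin and Silva [7] used second-order information to obtain M-stationarity with unbounded multipliers.

The error bound implies Abadie's condition, namely that the linearized constraints describe the tangent cone. It therefore fails at the vertex of an indefinite quadratic cone. Such singularities occur in sparse PCA. When the objective is nonsmooth, even exact strict local minimizers of the subproblems can converge to a nonstationary vertex.

In this paper we treat these singularities through the curvature of the constraints. We bound the Hessian of the smooth part of the subproblem from below, and allow the subgradient of the convex part to be taken at a nearby point. The results are the following.

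1. Accumulation points are stationary under a saddle condition (Theorem 3.3(c)). It is implied by Robinson's condition, by the error bound, and by the linear independence condition for complementarity constraints used in [7].
2. Multiplier bounds hold under a second-order Robinson condition relative to a subspace (Theorem 3.3(b)). The zero subspace gives the theorem of Lu and Zhang.
3. For $p$ variables, $r\le p/2$ components and positive thresholds, this second-order condition holds at every feasible point of sparse PCA. Stationarity then needs no regularity assumption (Theorem 4.2).
4. The growth allowed in the curvature test is sharp, and the original method can fail on sparse PCA itself (Section 5).

The curvature test uses the approximate Hessian of [2]. Counting the negative eigenvalues attached to abnormal multipliers, also along penalty sequences, is an idea of Arutyunov [8], and item 2 adapts it. The main new step is item 1, where the multipliers may diverge and the objective may be nonsmooth at the limit.

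Section 2 recalls the formulation. Section 3 develops the conditions, the method and a solver for its subproblems. Section 4 applies them to sparse PCA, Section 5 gives the examples, and Section 6 discusses limitations.

### 1.1 Notation

We write $\mathcal S^r$ for the symmetric $r\times r$ matrices, $A\bullet B=\mathrm{Tr}(AB^T)$, and $|V|$ for the entrywise absolute value. Variables and multipliers carry the Euclidean (Frobenius) norm, and linear maps carry the operator norm.

Let $S$ be closed. If $z$ is a nearest point of $S$ to $a$ and $t>0$, then $(a-z)/t$ is a *proximal normal* to $S$ at $z$. The limiting normal cone $N_S(x)$ consists of all limits of proximal normals at points $z\to x$ [15, Chapter 6]. Its graph is closed, and for convex $S$ it is the usual normal cone. The subdifferential of a finite convex function is locally bounded and has closed graph.

## 2 Formulation for sparse PCA

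Let $\hat\Sigma\in\mathcal S^p$ be a covariance matrix, $\omega\in\mathbb R^{p\times r}_+$ a matrix of weights, and $\Delta_{ij}=\Delta_{ji}\ge0$, $i\ne j$, the correlation thresholds. With $V_i$ the $i$th column of $V$, the formulation of [14] is

$$
\min_{V\in\mathbb R^{p\times r}}\ -\mathrm{Tr}(V^T\hat\Sigma V)+\omega\bullet|V|
\quad\text{s.t.}\quad |V_i^T\hat\Sigma V_j|\le\Delta_{ij}\ \ (i<j),\qquad V^TV=I. \tag{1}
$$

A correlation constraint is treated as two inequalities if $\Delta_{ij}>0$, and as one equation otherwise. The last constraint is an equation in $\mathcal S^r$. Any $r$ orthonormal eigenvectors of $\hat\Sigma$ form a feasible point.

The next lemma describes the dependences among constraint gradients that can obstruct Robinson's condition.

**Lemma 2.1.** *Let $V$ be feasible for (1) and $G=V^T\hat\Sigma V$. Let $\Lambda,M\in\mathcal S^r$, not both zero, satisfy*

$$
\Lambda_{ii}=0,\qquad \Lambda_{ij}G_{ij}=|\Lambda_{ij}|\Delta_{ij}\ \ (i\ne j),\qquad \hat\Sigma V\Lambda=VM. \tag{2}
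$$

*(a) If all thresholds are positive, then $M_{ii}>0$ for some $i$.*

*(b) There are orthonormal $z_+,z_-\in\mathbb R^r$ and numbers $\alpha_+>0>\alpha_-$ and $\theta_+\ge\theta_-$ such that*

$$
\Lambda z_\pm=\alpha_\pm z_\pm,\qquad Mz_\pm=\alpha_\pm\theta_\pm z_\pm,\qquad \hat\Sigma Vz_\pm=\theta_\pm Vz_\pm .
$$

*Proof.* Multiplying the last equation in (2) by $V^T$ gives $M=G\Lambda$. Hence $\Lambda\ne0$ and $\mathrm{Tr}\,M=\sum_{i\ne j}|\Lambda_{ij}|\Delta_{ij}$. This proves (a).

Since $M$ is symmetric, $G$ and $\Lambda$ commute. Take a common orthonormal eigenbasis $z_i$, with eigenvalues $\theta_i$ and $\alpha_i$ respectively. Then $\sum\alpha_i=0$, so both signs occur, and $\sum\alpha_i\theta_i=\mathrm{Tr}\,M\ge0$. It follows that the largest $\theta_i$ with $\alpha_i>0$ is at least the smallest $\theta_i$ with $\alpha_i<0$. Let $z_+$ and $z_-$ be the corresponding vectors, and apply $\hat\Sigma V\Lambda=VM$ to them. ∎

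## 3 Augmented Lagrangian method for degenerate nonsmooth programs

### 3.1 Optimality conditions and constraint qualifications

Consider the problem

$$
\min\ F(x):=f(x)+P(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in X. \tag{3}
$$

Here $f$, $g$ and $h$ are twice continuously differentiable on $\mathbb R^n$, the function $P:\mathbb R^n\to\mathbb R$ is convex, and $X$ is closed and convex. Let $\Omega$ be the feasible set.

Write $c=(g,h)$, with $m$ inequalities followed by $m'$ equations. Let $\Pi$ be the projection onto $Y=\mathbb R^m_+\times\mathbb R^{m'}$, and put

$$
v(x)=\|\Pi(c(x))\|,\qquad C(x,y)=\sum_i y_i\nabla^2c_i(x),\qquad E_I(x)=\sum_{i\in I}\nabla c_i(x)\nabla c_i(x)^T .
$$

For $x^*\in\Omega$, let $\mathcal A(x^*)=\{i:c_i(x^*)=0\}$. Let $\mathcal L=\{d:X+\mathbb Rd=X\}$ be the lineality space of $X$. In (1), $\mathcal L$ is the whole space.

A point $x^*\in\Omega$ is *stationary* if

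$$
0\in\nabla f(x^*)+\partial P(x^*)+N_\Omega(x^*). \tag{4}
$$

It is a *KKT point* with multiplier $y\in Y$ if

$$
0\in\nabla f(x^*)+\partial P(x^*)+c'(x^*)^Ty+N_X(x^*),\qquad y_i=0\ \ (i\notin\mathcal A(x^*)). \tag{5}
$$

Every local minimizer is stationary, and so is every KKT point [15]. Conversely, (4) implies (5) under the *error bound*

$$
\mathrm{dist}(x,\Omega)\le\kappa\,v(x)\quad\text{for all }x\in X\text{ near }x^*, \tag{6}
$$

and in particular under Robinson's condition; see [12].

A nonzero $u\in Y$ is an *abnormal multiplier* at $x^*$ if it vanishes outside $\mathcal A(x^*)$ and $-c'(x^*)^Tu\in N_X(x^*)$. By polarity, Robinson's condition says exactly that there is no abnormal multiplier. Our first condition permits those that have negative curvature.

**Definition 1.** Let $\mathcal U\subseteq\mathcal L$ be a subspace. The *second-order Robinson condition relative to $\mathcal U$* holds at $x^*\in\Omega$ if every abnormal multiplier $u$ has the following property. For some $\gamma>0$, each $x\in X$ near $x^*$ admits a unit vector $d\in\mathcal U$ with

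$$
\nabla c_i(x)^Td=0\ \ (i\in\mathcal A(x^*)),\qquad d^TC(x^*,u)d\le-\gamma. \tag{7}
$$

For $\mathcal U=\{0\}$ this is Robinson's condition.

The second condition looks only at infeasible points. For $x\in X\setminus\Omega$, define

$$
u(x)=\frac{\Pi(c(x))}{v(x)},\qquad I(x)=\{i:c_i(x)\ge-v(x)\},\qquad H(x)=C(x,u(x))+\frac{E_{I(x)}(x)}{v(x)},
$$

$$
\chi(x)=\max\{-d^TH(x)d:\ d\in\mathcal L,\ \|d\|\le1\}\ \ge0 .
$$

The set $I(x)$ contains all equality indices, and $\nabla v(x)=c'(x)^Tu(x)$. The matrix $v(x)H(x)$ serves as a Hessian of $v^2/2$, so $\chi$ measures negative curvature.

**Definition 2.** A sequence $(x^j,u^j)\in(X\setminus\Omega)\times Y$ is *flat* at $x^*\in\Omega$ if

$$
x^j\to x^*,\qquad u^j-u(x^j)\to0,\qquad u^j_i=0\ \ (i\notin I(x^j)),\qquad \chi(x^j)\to0, \tag{8}
$$

and

$$
\mathrm{dist}\big(-c'(x^j)^Tu^j,\ N_X(x^j)\big)=O\big(\sqrt{v(x^j)}\big). \tag{9}
$$

The *saddle condition* holds at $x^*$ if there is no flat sequence at $x^*$.

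Thus negative curvature is required only where the slope of the violation is at most of order $\sqrt v$. The next proposition gives criteria for both conditions.

**Proposition 3.1.** *Let $x^*\in\Omega$.*

*(a) Let $T=\{d\in\mathcal U:\nabla c_i(x^*)^Td=0,\ i\in\mathcal A(x^*)\}$, and let $s=|\mathcal A(x^*)|-\dim\mathcal U+\dim T$ be the rank deficiency of the active constraints on $\mathcal U$. Suppose that, for each abnormal multiplier $u$, $C(x^*,u)$ is negative definite on a subspace of $T$ of dimension $s+1$. Then the second-order Robinson condition holds relative to $\mathcal U$.*

*(b) Each of the following implies the saddle condition at $x^*$:*

- *(i) the second-order Robinson condition relative to some $\mathcal U$;*
- *(ii) the error bound (6);*
- *(iii) $X=\mathbb R^n$, the system consists of ordinary constraints and triples $-a_l\le0$, $-b_l\le0$, $a_lb_l\le0$, and the ordinary constraint functions and functions $a_l,b_l$ that vanish at $x^*$ have linearly independent gradients there.*

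*Proof.* (a) Let $T(x)$ be defined like $T$, with the gradients taken at $x$. If the claim fails, there are an abnormal $u$ and points $x^j\to x^*$ such that $d^TC(x^*,u)d>-1/j$ for all unit $d\in T(x^j)$. We have $\dim T(x^j)\ge\dim T-s$. A subsequence of these spaces therefore converges to a subspace of $T$ of codimension at most $s$ in $T$. The form $C(x^*,u)$ is positive semidefinite on that subspace, which contradicts the hypothesis.

(b) Suppose that $(x^j,u^j)$ is flat. For large $j$ we have $I(x^j)\subseteq\mathcal A(x^*)$. After passing to a subsequence, $u^j$ and $u(x^j)$ converge to a unit vector $\bar u$. By (8) and (9), $\bar u$ is an abnormal multiplier.

In case (i), apply (7) to $\bar u$ and $x^j$. The resulting directions give $\chi(x^j)\ge\gamma-o(1)$, contradicting (8).

In case (ii), choose $n^j\in N_X(x^j)$ with $e^j:=c'(x^j)^Tu(x^j)+n^j\to0$. Let $z^j$ be a nearest feasible point to $x^j$, at distance $\delta_j$. Since $(n^j)^T(x^j-z^j)\ge0$ and $u(x^j)^Tc(z^j)\le0$,

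$$
(e^j)^T(x^j-z^j)\ \ge\ u(x^j)^T\big(c(x^j)-c(z^j)\big)-o(\delta_j)\ \ge\ v(x^j)-o(\delta_j).
$$

Thus $v(x^j)=o(\delta_j)$, contradicting (6).

In case (iii), we drop the index $j$. Let $\alpha_l,\beta_l,\gamma_l$ be the components of $u^j$ for the $l$th triple, with limits $\bar\alpha_l,\bar\beta_l,\bar\gamma_l$. This triple contributes

$$
(\gamma_lb_l-\alpha_l)\nabla a_l+(\gamma_la_l-\beta_l)\nabla b_l
$$

to $c'(x)^Tu$. If $b_l(x^*)>0$, then $\beta_l=0$. In that case also $\gamma_la_l=O(v)$, because $\gamma_l>0$ forces $|a_lb_l|\le v$. The same holds with $a_l$ and $b_l$ exchanged. Linear independence and (9) now show that all the displayed coefficients, and all ordinary components of $u$, are $O(\sqrt v)$.

Suppose $\bar\alpha_l>0$. Then $a_l<0$ and $\gamma_lb_l\to\bar\alpha_l$, so $b_l>0$ and $\bar\gamma_l>0$. But $\bar\gamma_l>0$ requires $a_lb_l>0$. Hence $\bar\alpha_l=0$, and likewise $\bar\beta_l=0$, for all $l$. Consequently some $\bar\gamma_l$ is positive, and $a_l(x^*)=b_l(x^*)=0$ for every such $l$.

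Fix one such $l$. Since $a_lb_l/v\to\bar\gamma_l$, both $|a_l|/v$ and $|b_l|/v$ tend to infinity. As $a_l,b_l\ge-v$, we obtain $a_l,b_l>v$. The two sign constraints thus lie outside $I(x)$. So $\alpha_l=\beta_l=0$, and therefore $a_l,b_l=O(\sqrt v)$.

By linear independence there are bounded vectors $d$ with

$$
\nabla a_l(x)^Td=a_l/\sqrt v,\qquad \nabla b_l(x)^Td=-b_l/\sqrt v,
$$

that are orthogonal to the gradients at $x$ of the other functions in the independent family. Then $\nabla c_i(x)^Td=O(v)$ for all $i\in I(x)$. It follows that $d^TH(x)d\to-2\bar\gamma_l^{\,2}$, contradicting (8). ∎

We shall twice use the inequality

$$
\tfrac12\|\Pi(a+b)\|^2\le\tfrac12\|\Pi(a)\|^2+\Pi(a)^Tb+\tfrac12\sum_{i\in I}b_i^2. \tag{10}
$$

It holds whenever every $i\notin I$ satisfies $i\le m$, $a_i\le0$ and $a_i+b_i\le0$. Indeed, $t^2/2$ and $\max\{t,0\}^2/2$ have 1-Lipschitz derivatives.

**Lemma 3.2.** *If the saddle condition holds at $x^*$, then there is $\kappa>0$ such that $\mathrm{dist}(z,\Omega)^2\le\kappa\,v(z)$ for all $z\in X$ near $x^*$.*

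*Proof.* Otherwise there is a sequence of points $z\in X\setminus\Omega$ tending to $x^*$ along which $\eta:=\sqrt{v(z)}/\delta\to0$, where $\delta=\mathrm{dist}(z,\Omega)$. Put $a=4\eta/\delta$, and let $x$ minimize $\sqrt{v(\cdot)}+a\|\cdot-z\|^2$ over $X$. Comparison with $z$ gives

$$
\sqrt{v(x)}\le\eta\delta,\qquad \|x-z\|\le\delta/2 .
$$

So $x\notin\Omega$ and $x\to x^*$.

Let $\varphi=v^2/2$ and $\bar v=v(x)$. By concavity of the fourth root,

$$
\sqrt{v(\cdot)}\le\sqrt{\bar v}+\frac{\varphi(\cdot)-\varphi(x)}{2\bar v^{3/2}},
$$

with equality at $x$. Hence $x$ also minimizes $\varphi(\cdot)/\bar v+2a\sqrt{\bar v}\,\|\cdot-z\|^2$ over $X$. The first-order condition yields

$$
\mathrm{dist}\big(-c'(x)^Tu(x),N_X(x)\big)\le4a\sqrt{\bar v}\,\|x-z\|\le8\eta\sqrt{\bar v}.
$$

For $d\in\mathcal L$, inequality (10) and Taylor's formula give

$$
\varphi(x+td)+\varphi(x-td)-2\varphi(x)\le t^2\bar v\,d^TH(x)d+o(t^2).
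$$

Minimality therefore implies $\chi(x)\le4a\sqrt{\bar v}\le16\eta^2$. The pairs $(x,u(x))$ form a flat sequence, a contradiction. ∎

### 3.2 Augmented Lagrangian method for (3)

As in [14], we make the following assumption.

**Assumption 1.** A point $x^{\rm feas}\in\Omega$ is known.

Given a multiplier $y^k=(\lambda^k,\mu^k)\in Y$ and a penalty parameter $\varrho_k>0$, the augmented Lagrangian is $L_k=w_k+P$, where

$$
w_k(x)=f(x)+\frac{\|y_k(x)\|^2-\|y^k\|^2}{2\varrho_k},\qquad y_k(x)=\Pi\big(y^k+\varrho_kc(x)\big).
$$

We have $\nabla w_k(x)=\nabla f(x)+c'(x)^Ty_k(x)$. Let $I_k(x)$ consist of the equality indices and those $i\le m$ with $y^k_i+\varrho_kc_i(x)\ge-1$. In the manner of [2], we use the approximate Hessian

$$
W_k(x)=\nabla^2f(x)+C(x,y_k(x))+\varrho_kE_{I_k(x)}(x).
$$

**Augmented Lagrangian framework with a curvature test.** Choose $y^0\in Y$, $\varrho_0>0$, $\tau>0$, $\sigma>1$, $\Upsilon\ge F(x^{\rm feas})$, and positive tolerances $\epsilon_k\downarrow0$. For $k=0,1,\dots$:

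1. Find $x^k\in X$, $\tilde x^k\in\mathbb R^n$ and a matrix $B_k\succeq0$ such that

$$
\|\tilde x^k-x^k\|\le\epsilon_k,\qquad \mathrm{dist}\big(-\nabla w_k(x^k),\ \partial P(\tilde x^k)+N_X(x^k)\big)\le\epsilon_k,\qquad L_k(x^k)\le\Upsilon, \tag{11}
$$

$$
d^T\big(W_k(x^k)+B_k\big)d\ge0\quad\text{for all }d\in\mathcal L. \tag{12}
$$

2. Set $y^{k+1}=y_k(x^k)$.
3. Set $\varrho_{k+1}=\max\{\sigma\varrho_k,\ \|\lambda^{k+1}\|^{1+\tau},\ \|\mu^{k+1}\|^{1+\tau}\}$.

Steps 2 and 3 are those of Lu and Zhang. Every run of their method fits this framework, with $\tilde x^k=x^k$ and $B_k=\|W_k(x^k)\|I$. The gain comes from keeping $B_k$ smaller, which Subsection 3.3 shows how to do.

**Theorem 3.3.** *Let the iterates be generated by this framework, and let $\{x^k\}_{k\in K}$ converge to $x^*$. All asymptotic statements below are along $K$.*

*(a) The point $x^*$ is feasible.*

*(b) Suppose the second-order Robinson condition relative to $\mathcal U$ holds at $x^*$. Then*

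$$
\|y^{k+1}\|=O(1+b_k),\qquad\text{where } b_k=\max\{d^TB_kd:\ d\in\mathcal U,\ \|d\|\le1\}.
$$

*If $\{b_k\}$ is bounded, then $\{y^{k+1}\}$ is bounded, and each of its accumulation points satisfies the KKT conditions (5) at $x^*$.*

*(c) Suppose the saddle condition holds at $x^*$ and*

$$
\|B_k\|=o(\varrho_k^{1/3}),\qquad \|y^k\|=o(\varrho_k^{1/3}). \tag{13}
$$

*Then $x^*$ is stationary. The second relation in (13) is automatic if $\tau>2$.*

*Proof.* (a) Step 3 gives $\varrho_k\to\infty$ and $\|y^k\|\le\sqrt2\,\varrho_k^{1/(1+\tau)}$ for $k\ge1$. This also proves the last sentence of (c). The level bound in (11) and the nonexpansiveness of $\Pi$ give

$$
\|y^{k+1}\|^2\le\|y^k\|^2+2\varrho_k\big(\Upsilon-F(x^k)\big),\qquad \|y^{k+1}-\varrho_k\Pi(c(x^k))\|\le\|y^k\|. \tag{14}
$$

Hence $v(x^k)\le(\|y^k\|+\|y^{k+1}\|)/\varrho_k\to0$, and $x^*\in\Omega$.

We record two facts for the remaining parts. First, $y^{k+1}$ vanishes outside $I_k(x^k)$, and $I_k(x^k)\subseteq\mathcal A(x^*)$ for large $k$ because $y^k/\varrho_k\to0$. Second, (11) provides $\zeta^k\in\partial P(\tilde x^k)$ and $n^k\in N_X(x^k)$ such that

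$$
\xi^k:=c'(x^k)^Ty^{k+1}+n^k\quad\text{satisfies}\quad\|\nabla f(x^k)+\zeta^k+\xi^k\|\le\epsilon_k. \tag{15}
$$

The sequence $\{\zeta^k\}$ is bounded, and its accumulation points lie in $\partial P(x^*)$. In particular, $\|\xi^k\|\le R$ for some constant $R$.

(b) Suppose that $\|y^{k+1}\|/(1+b_k)\to\infty$ on a subsequence. We may assume $y^{k+1}/\|y^{k+1}\|\to u$. Dividing the definition of $\xi^k$ by $\|y^{k+1}\|$ shows that $u$ is an abnormal multiplier.

Take unit vectors $d^k\in\mathcal U$ satisfying (7) at $x^k$. Then $E_{I_k(x^k)}(x^k)d^k=0$, so (12) gives

$$
0\le(d^k)^T\nabla^2f(x^k)d^k+(d^k)^TC(x^k,y^{k+1})d^k+b_k .
$$

Dividing by $\|y^{k+1}\|$ and taking the upper limit gives $0\le-\gamma$, which is false. This proves the estimate.

If $\{b_k\}$ is bounded, then so are $\{y^{k+1}\}$ and $\{n^k\}$. Passing to the limit in (15) gives (5).

(c) We first show that

$$
\|y^{k+1}\|=o(\varrho_k^{1/3}). \tag{16}
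$$

Suppose instead that $\|y^{k+1}\|^3/\varrho_k$ is bounded away from zero on a subsequence. By (13), on this subsequence

$$
1+\|y^k\|+\|B_k\|=o(\|y^{k+1}\|). \tag{17}
$$

Write $v_k=v(x^k)$. By (14) and (17), $\varrho_kv_k/\|y^{k+1}\|\to1$. So $x^k\notin\Omega$ for large $k$, and $u^k:=y^{k+1}/(\varrho_kv_k)$ satisfies $u^k-u(x^k)\to0$.

For large $k$, each inequality index $i\in I_k(x^k)$ satisfies $\varrho_kc_i(x^k)\ge-1-\|y^k\|\ge-\varrho_kv_k$. Thus $I_k(x^k)\subseteq I(x^k)$, and $u^k$ vanishes outside $I(x^k)$. Dividing (12) by $\varrho_kv_k$ now gives

$$
\chi(x^k)\le\frac{\|\nabla^2f(x^k)\|+\|B_k\|}{\varrho_kv_k}+\big\|C(x^k,u^k-u(x^k))\big\|\to0. \tag{18}
$$

From (15) we also have

$$
\mathrm{dist}\big(-c'(x^k)^Tu^k,N_X(x^k)\big)\le\frac{R}{\varrho_kv_k}. \tag{19}
$$

Our supposition says that $\varrho_k^2v_k^3$ is bounded away from zero. Hence the right side of (19) is $O(\sqrt{v_k})$, and $(x^k,u^k)$ is flat. This contradiction proves (16).

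We next show that $\xi^k$ is close to a proximal normal of $\Omega$. Put

$$
\beta_k=1+\|y^k\|+\|y^{k+1}\|,\qquad \theta_k=\beta_k^3/\varrho_k,\qquad \delta_k=\mathrm{dist}(x^k,\Omega).
$$

By (13) and (16), $\theta_k\to0$. By Lemma 3.2 and (14), $\delta_k^2\le\kappa\beta_k/\varrho_k$ for large $k$.

Let $\ell_c\ge1$ be a Lipschitz constant of $c'$ on the ball of radius $R+1$ about $x^*$. Set $t_k=1/(2\ell_c\beta_k)$, and let $z^k$ be a nearest point of $\Omega$ to $x^k+t_k\xi^k$. Then

$$
\|z^k-x^k-t_k\xi^k\|\le\delta_k+t_k\|\xi^k\| .
$$

In particular, $z^k$ lies in that ball for large $k$. Squaring the inequality gives

$$
\|z^k-x^k\|^2\le2t_k(\xi^k)^T(z^k-x^k)+\delta_k^2+2Rt_k\delta_k. \tag{20}
$$

Since $z^k$ is feasible, $(n^k)^T(z^k-x^k)\le0$ and $(y^{k+1})^Tc(z^k)\le0$. Step 2 gives

$$
-(y^{k+1})^Tc(x^k)=(y^{k+1})^T(y^k-y^{k+1})/\varrho_k\le\beta_k^2/\varrho_k .
$$

By Taylor's formula, therefore,

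$$
(\xi^k)^T(z^k-x^k)\le(y^{k+1})^Tc'(x^k)(z^k-x^k)\le\frac{\beta_k^2}{\varrho_k}+\frac{\ell_c\beta_k}{2}\|z^k-x^k\|^2 .
$$

Insert this in (20) and use $t_k\ell_c\beta_k=1/2$. The result is

$$
\frac{\|z^k-x^k\|^2}{t_k^2}\le8\ell_c\theta_k+2\Big(\frac{\delta_k}{t_k}\Big)^2+4R\,\frac{\delta_k}{t_k}.
$$

The right side tends to zero, because $(\delta_k/t_k)^2\le4\kappa\ell_c^2\theta_k$.

Thus $z^k\to x^*$, and the proximal normal $\xi^k-(z^k-x^k)/t_k$ at $z^k$ differs from $\xi^k$ by $o(1)$. Every accumulation point of $\{\xi^k\}$ consequently lies in $N_\Omega(x^*)$. Passing to the limit in (15) gives (4). ∎

**Remark 3.4.** For $\mathcal U=\{0\}$ we have $b_k=0$, and parts (a) and (b) are [14, Theorem 3.3]. That case uses neither (12) nor second derivatives.

**Remark 3.5.** Estimates (18) and (19) require only (17). Suppose that

$$
\mathrm{dist}(-\nabla v(x),N_X(x))+\chi(x)
$$

is bounded away from zero on $X\setminus\Omega$ near $x^*$. Then (17) is impossible, so $\|y^{k+1}\|=O(1+\|y^k\|+\|B_k\|)$. The argument is unchanged if $y^k$ is replaced in the subproblem and in Step 2 by a bounded safeguarded estimate in $Y$. With $\{B_k\}$ bounded, the computed multipliers are then bounded. When $X=\mathbb R^n$, this hypothesis without the term $\chi$ is the Polyak–Łojasiewicz condition of [5, 13].

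### 3.3 A gradient method with curvature steps for the subproblems

Because of the kinks of $P$, a local minimizer of $L_k$ need not satisfy (12) with a small $B_k$. We therefore smooth $P$ at the scale $\epsilon_k$.

In this subsection, assume that $P$ is Lipschitz with constant $\ell>0$ and that $\Upsilon\ge F(x^{\rm feas})+\ell\epsilon_0/2$. Fix $k$, and write $\epsilon=\epsilon_k$ and $\nu=\epsilon/\ell$. Let

$$
P_\nu(x)=\min_z\Big\{P(z)+\frac{\|z-x\|^2}{2\nu}\Big\}
$$

be the Moreau envelope, and let $\tilde x$ be the minimizer. The gradient of $P_\nu$ is $1/\nu$-Lipschitz, and the following properties are standard [15]:

$$
\nabla P_\nu(x)=\frac{x-\tilde x}{\nu}\in\partial P(\tilde x),\qquad\|x-\tilde x\|\le\epsilon,\qquad P-\frac{\ell\epsilon}{2}\le P_\nu\le P. \tag{21}
$$

Choose matrices $B(x)\succeq0$ such that

$$
P_\nu(x+td)+P_\nu(x-td)-2P_\nu(x)\le t^2\big(d^TB(x)d-1\big)\qquad(\|d\|=1,\ 0\le t\le\epsilon). \tag{22}
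$$

The choice $B(x)=(1+\ell/\epsilon)I$ always works, and $B(x)=I$ works if $P=0$. For a weighted $\ell_1$ norm, $P_\nu$ is separable, and each summand is affine on $[\epsilon,\infty)$ and on $(-\infty,-\epsilon]$. We may then take $B(x)$ diagonal, with

$$
B(x)_{ii}=\begin{cases}1,&|x_i|>2\epsilon,\\ 1+\ell/\epsilon,&\text{otherwise.}\end{cases} \tag{23}
$$

**Gradient method with curvature steps.** Let $\Phi=w_k+P_\nu$. Start from any $x\in X$ with $\Phi(x)\le\Upsilon-\ell\epsilon/2$. The point $x^{\rm feas}$ always qualifies, since $w_k\le f$ on $\Omega$.

1. Replace $x$ by $x'=\mathrm{Proj}_X(x-\alpha\nabla\Phi(x))$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ for which $\Phi(x')\le\Phi(x)-\|x'-x\|^2/(2\alpha)$.
2. If $\mathrm{dist}(-\nabla\Phi(x),N_X(x))>\epsilon$, go to Step 1.
3. If $W_k(x)+B(x)$ is positive semidefinite on $\mathcal L$, return $(x,\tilde x,B(x))$.
4. Take a unit $d\in\mathcal L$ with $d^T(W_k(x)+B(x))d<0$. Let $t$ be the first of $1,\frac12,\frac14,\dots$ for which $\min_\pm\Phi(x\pm td)\le\Phi(x)-t^2/4$. Move to the better of these two points and go to Step 1.

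**Theorem 3.6.** *If $S=\{x\in X:L_k(x)\le\Upsilon\}$ is bounded, this method stops after finitely many steps, and its output satisfies (11) and (12).*

*Proof.* By descent and (21), all iterates lie in the compact set $S$. Let $L$ be a Lipschitz constant of $\nabla\Phi$ on a ball containing $S$ and all trial points. The descent lemma shows that Step 1 accepts every trial $\alpha\le1/L$. Thus the accepted values of $\alpha$ are bounded away from zero.

The optimality condition for the projection gives

$$
\mathrm{dist}(-\nabla\Phi(x'),N_X(x'))\le(L+1/\alpha)\|x'-x\| .
$$

Hence every gradient step after which Step 2 returns to Step 1 lowers $\Phi$ by at least a fixed positive amount.

Now consider Step 4. For small $t$, uniformly in $x\in S$ and unit $d$, every $i\notin I_k(x)$ satisfies $y^k_i+\varrho_kc_i(x\pm td)\le0$. So (10) and Taylor's formula give

$$
w_k(x+td)+w_k(x-td)-2w_k(x)\le t^2d^TW_k(x)d+o(t^2),
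$$

with a uniform remainder. Adding (22) shows that $\min_\pm\Phi(x\pm td)\le\Phi(x)-t^2/2+o(t^2)$. The accepted values of $t$ are therefore bounded away from zero, and each curvature step also lowers $\Phi$ by at least a fixed positive amount.

Since $\Phi$ is bounded below on $S$, the method stops. Its output satisfies (12) by construction and (11) by (21). ∎

Each of the above choices of $B$ has $\|B_k\|\le1+\ell/\epsilon_k$. So (13) holds whenever $\tau>2$ and $\epsilon_k^3\sigma^k\to\infty$, for example with $\epsilon_k=1/(k+1)$. Thus (13) can be enforced through the parameters alone.

## 4 Augmented Lagrangian method for sparse PCA

### 4.1 Applicability to problem (1)

Recall that $\hat\Sigma$ may be singular. Eigenvalues are counted with multiplicity.

**Proposition 4.1.** *The second-order Robinson condition relative to $\mathbb R^{p\times r}$ holds at every feasible point of (1) in each of the following cases.*

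*(a) All thresholds are positive and $p\ge2r$.*

*(b) The thresholds are arbitrary, $p>2r$, and each multiple eigenvalue of $\hat\Sigma$ has at least $2r-1$ eigenvalues strictly above it or at least $2r-1$ strictly below it.*

*In case (a), the condition also holds relative to every coordinate subspace that leaves at least $2r$ entries free in each column.*

*Proof.* Let $u$ be an abnormal multiplier at a feasible point $V^*$. Up to an additive constant,

$$
u^Tc(V)=\Lambda\bullet(V^T\hat\Sigma V)-M\bullet(V^TV),
$$

where $\Lambda,M\in\mathcal S^r$ satisfy (2) at $V^*$. At most one inequality of each opposite pair is active, so $(\Lambda,M)\ne0$. For unit vectors $e\in\mathbb R^p$ and $z\in\mathbb R^r$, the second derivative of $u^Tc$ along the unit direction $D=ez^T$ is

$$
2\big[(e^T\hat\Sigma e)\,z^T\Lambda z-z^TMz\big]. \tag{24}
$$

(a) By Lemma 2.1(a), some $M_{ii}$ is positive. Let $z$ be the $i$th coordinate vector. Given any $V$, choose a unit $e$ orthogonal to $V_1,\dots,V_r$ and to all $\hat\Sigma V_j$ with $j\ne i$. These are $2r-1$ linear conditions, so $e$ can be supported on any prescribed $2r$ coordinates. Every constraint has zero derivative at $V$ along $D$, and (24) equals $-2M_{ii}$. This proves (a) and the last assertion.

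(b) Given $V$, choose a unit $e$ orthogonal to the $2r$ columns of $V$ and $\hat\Sigma V$. Every constraint then has zero derivative at $V$ along $ez^T$, for every $z$. For the vectors $z_\pm$ of Lemma 2.1(b), expression (24) equals

$$
2\alpha_\pm\big(e^T\hat\Sigma e-\theta_\pm\big).
$$

If $\theta_+>\theta_-$, compare $e^T\hat\Sigma e$ with $(\theta_++\theta_-)/2$. One of the two values is at most $-\min\{\alpha_+,|\alpha_-|\}(\theta_+-\theta_-)$, as required.

If $\theta_+=\theta_-=\theta$, then $V^*z_+$ and $V^*z_-$ are orthonormal eigenvectors for $\theta$. Suppose first that the span $Z$ of the eigenvectors with larger eigenvalues has dimension at least $2r-1$. We can then choose $e$ in $Z\oplus\mathrm{span}\{V^*z_+,V^*z_-\}$. As $V\to V^*$, the relation $e^TV=0$ forces the component of $e$ outside $Z$ to tend to zero. Hence $e^T\hat\Sigma e-\theta$ stays above a positive constant, and $z_-$ gives (7). If instead at least $2r-1$ eigenvalues lie below $\theta$, the same argument applies with $z_+$. ∎

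Case (b) includes, for $p>2r$, every covariance matrix of rank at least $2r-1$ with distinct nonzero eigenvalues. The proposition also covers all the experiments in [14, Section 5]. The random and Pitprops instances fall under (a). The synthetic instance falls under (b), since there $p=10$, $r=2$, and $\hat\Sigma-I$ is positive semidefinite of rank three.

### 4.2 Convergence for problem (1)

**Theorem 4.2.** *Assume case (a) or (b) of Proposition 4.1. Apply the framework to (1), solving the subproblems as in Subsection 3.3 with the matrices (23). Let $\tau>0$ be arbitrary, and let $\epsilon_k^3\sigma^k\to\infty$. Then the following hold.*

*(a) The method is well defined, $\{V^k\}$ is bounded, and $v(V^k)=O(1/(\epsilon_k\varrho_k))$.*

*(b) Every accumulation point of $\{V^k\}$ is feasible and stationary.*

*(c) Suppose all thresholds are positive, and each column of an accumulation point $V^*$ has at least $2r$ nonzero entries. Then the corresponding multipliers are bounded, and $V^*$ is a KKT point.*

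*Proof.* The inequality $L_k(V)\le\Upsilon$ implies

$$
\Big\|V^TV-I+\frac{\mu^k}{\varrho_k}\Big\|^2\le\frac{2\big(\Upsilon+\|\hat\Sigma\|\,\|V\|^2\big)}{\varrho_k}+\frac{\|y^k\|^2}{\varrho_k^2}.
$$

The left side grows quartically in $V$, and $\|y^k\|/\varrho_k$ is bounded by Step 3 of the framework. So these level sets are bounded uniformly in $k$, and Theorem 3.6 applies at every iteration.

Proposition 4.1 and Theorem 3.3(b) give $\|y^{k+1}\|=O(1/\epsilon_k)$ along every convergent subsequence of $\{V^k\}$. By compactness, this holds for the whole sequence. Since $\{\epsilon_k\}$ is nonincreasing, also $\|y^k\|=O(1/\epsilon_k)$. Now (14) completes the proof of (a).

Since $\varrho_k\ge\varrho_0\sigma^k$, we have $1/\epsilon_k=o(\varrho_k^{1/3})$, so (13) holds. The saddle condition holds by Proposition 3.1(b). Parts (a) and (c) of Theorem 3.3 now give (b).

For (c), let $\mathcal U$ consist of the matrices that vanish wherever $V^*$ does. Along a subsequence converging to $V^*$, (23) gives $b_k=1$ for large $k$. Apply the last assertion of Proposition 4.1 and Theorem 3.3(b). ∎

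## 5 Examples

Both examples use the following fact.

**Lemma 5.1.** *Let $\psi$ be smooth near $0$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Suppose $Q=\nabla^2\psi(0)$ is nonsingular and indefinite. If $S=\{\psi=0\}$ or $S=\{\psi\le0\}$, then $\xi^TQ^{-1}\xi=0$ for all $\xi\in N_S(0)$.*

*Proof.* At a nearby point $z\ne0$ of $S$, a nonzero proximal normal exists only if $\psi(z)=0$, and it is then a multiple of $\nabla\psi(z)$. This gradient has norm of exact order $\|z\|$, while

$$
\nabla\psi(z)^TQ^{-1}\nabla\psi(z)=2\psi(z)+O(\|z\|^3)=O(\|z\|^3).
$$

At $z=0$, the Morse lemma shows that the tangent cone contains $\{d:d^TQd=0\}$. This set is symmetric and spans the space, so the only proximal normal at $0$ is zero. Taking limits proves the claim. ∎

### 5.1 Sharpness of Theorem 3.3

Let $X=\mathbb R^4$, with the single constraint

$$
h(x)=x_1^2+x_2^2-x_3^2-x_4^2=0.
$$

At the origin, Abadie's condition and the error bound fail. The second-order Robinson condition relative to $\mathbb R^4$ holds there, by Proposition 3.1(a) with $s=1$. Thus, for $P=0$ and $B_k=I$, Theorem 3.3(b) gives bounded multipliers in a case outside [5, 13].

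Now take $f(x)=-x_1$ and $P(x)=a(|x_3|+|x_4|)$.

*Multipliers need not exist.* Let $a=2$. On $\Omega$ we have $x_1\le|x_3|+|x_4|$, so $F>0$ on $\Omega\setminus\{0\}$, and the origin is the unique minimizer. It is not a KKT point, because $\nabla h(0)=0$. Taking the inner product of (5) with the point itself shows that any KKT point has $F=0$. So there is none, and one cannot ask for (5) in place of (4).

*The cube root is sharp.* Let $a=1/2$, $y^0=0$, $x^{\rm feas}=0$, $\Upsilon=0$ and $\tau>2$. Take $x^k=\tilde x^k=(t_k,0,0,0)$, where $t_k>0$ solves

$$
2t_k(y^k+\varrho_kt_k^2)=1.
$$

Inductively $y^{k+1}=1/(2t_k)>0$. The point $x^k$ minimizes $L_k$ on the first axis, so $L_k(x^k)\le0$.

It is also a strict local minimizer of $L_k$ on $\mathbb R^4$. Indeed, $\nabla w_k(x^k)=0$, the Hessian in $(x_1,x_2)$ is positive definite, and $P$ dominates the quadratic dependence of $w_k$ on $(x_3,x_4)$. Hence (11) holds with zero error.

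We have $t_k\le\varrho_k^{-1/3}$, so $x^k\to0$ and $y^{k+1}\le y^k+\varrho_k^{1/3}$. Summation gives $y^{k+1}=O(\varrho_k^{1/3})$. Thus (12) holds with $B_k=2y^{k+1}I$, whose norm is $O(\varrho_k^{1/3})$.

Yet the origin is not stationary. By Lemma 5.1, stationarity would require $\zeta_3^2+\zeta_4^2=1$ for some $|\zeta_3|,|\zeta_4|\le1/2$. Therefore $\|B_k\|=o(\varrho_k^{1/3})$ cannot be weakened to $\|B_k\|=O(\varrho_k^{1/3})$, even when every $x^k$ is a strict local minimizer of its subproblem.

### 5.2 Failure of the first-order method on sparse PCA

**Proposition 5.2.** *There is an instance of (1) with $p=4$, $r=2$, $\Delta_{12}>0$ and distinct eigenvalues that has a nonstationary feasible point $V^*$ at which Robinson's condition fails. The framework of [14] has a run that converges to $V^*$, in which each iterate is exactly stationary for its subproblem.*

*Proof.* Let $e_1,\dots,e_4$ be the coordinate vectors, and put

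$$
q_0=e_3,\qquad q_1=e_4,\qquad q_2=\frac{e_1+e_2}{\sqrt2},\qquad q_4=\frac{e_1-e_2}{\sqrt2}.
$$

Define $\hat\Sigma$ by $\hat\Sigma q_i=i\,q_i$. Let $\Delta_{12}=1$ and $P(V)=|V_{11}|+|V_{12}|$. In the orthogonal coordinates $a=(V_1+V_2)/\sqrt2$ and $b=(V_1-V_2)/\sqrt2$,

$$
V_1^T\hat\Sigma V_2=\tfrac12\big(a^T\hat\Sigma a-b^T\hat\Sigma b\big).
$$

Wherever $V_{11},V_{12}>0$, we also have

$$
F=-a^T\hat\Sigma a-b^T\hat\Sigma b+(q_2+q_4)^Ta .
$$

Let $V^*$ be the feasible point with $(a,b)=(q_2,q_0)$.

Near $V^*$, the manifold $V^TV=I$ has the coordinates $t=(q_4^Ta,\ q_1^Ta,\ q_4^Tb,\ q_1^Tb,\ q_0^Ta)$, and on it $q_2^Tb=-t_5+O(\|t\|^2)$. In this chart the feasible set is $\{\psi\le0\}$, where

$$
\psi(t)=t_1^2-\tfrac12t_2^2-2t_3^2-\tfrac12t_4^2-2t_5^2+O(\|t\|^3),\qquad F=F(V^*)+t_1+O(\|t\|^2).
$$

Robinson's condition fails because $\nabla\psi(0)=0$. Condition (4) is invariant under smooth changes of coordinates, so it can be tested in this chart. It fails by Lemma 5.1, since $(Q^{-1})_{11}=1/2$.

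To construct the run, consider the disc

$$
\mathcal D=\{(a,b)=(\alpha q_2+\gamma q_4,\ q_0):\ (\alpha-1)^2+\gamma^2\le1/4\}.
$$

On $\mathcal D$ we have $V_{11}=V_{12}=(\alpha+\gamma)/2>0$. Feasibility there means $\alpha^2+\gamma^2=1$ and $\alpha^2+2\gamma^2\le1$. So $V^*$ is the only feasible point of $\mathcal D$.

Take $y^0=0$, use $V^*$ as the initial and known feasible point, and set $\Upsilon=F(V^*)$. Let $V^k$ minimize $L_k$ over $\mathcal D$. Then $L_k(V^k)\le L_k(V^*)\le\Upsilon$, and (14) gives

$$
v(V^k)\le C_0\big(\varrho_k^{-\tau/(1+\tau)}+\varrho_k^{-1/2}\big),
$$

with $C_0$ independent of $k$ and $\varrho_0$. Hence $V^k\to V^*$. If $\varrho_0$ is large, every $V^k$ lies in the relative interior of $\mathcal D$.

On $\mathcal D$, the matrix $V^TV-I$ is a multiple of $zz^T$, where $z=(1,1)^T/\sqrt2$. By induction, so is every $\mu^k$, and $\mu^k\bullet V^TV$ is then a multiple of $\|a\|^2$ for all $V$. Consequently the $b$-component of $\nabla L_k(V^k)$ is a multiple of $\hat\Sigma q_0=0$, and the $a$-component lies in $\mathrm{span}\{q_2,q_4\}$. The gradient is thus parallel to $\mathcal D$, and it vanishes by minimality. ∎

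This answers in the negative the question about Robinson's condition in [14, Section 6]. Theorem 4.2 applies to the same instance, so the method with the curvature test never accumulates at $V^*$.

## 6 Concluding remarks

We extended the convergence theorem of Lu and Zhang to constraint systems where the error bound and Abadie's condition fail and multipliers may not exist. The price is one more derivative and a curvature test, whose admissible growth we determined sharply. For sparse PCA, degenerate positive thresholds are exceptional, as semialgebraic perturbation theory suggests [9]. When $p\ge2r$, Theorem 4.2 removes the need to exclude or detect them.

Several matters remain open. We do not claim that the saddle condition is necessary, or that it follows from each of the sequential conditions in [3, 4, 11]. Curvature directions are confined to the lineality space of $X$, so bounds on variables must be placed in $g$ if curvature in those variables is to be used. Our sparse PCA results do not cover $p<2r$. Finally, we have not studied the complexity or the numerical performance of the method.

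## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM J. Optim.* 18, 2007.

[2] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt. Second-order negative-curvature methods for box-constrained and general constrained optimization. *Comput. Optim. Appl.* 45, 2010.

[3] R. Andreani, G. Haeser, L. M. Mito, A. Ramos and L. D. Secchin. On the best achievable quality of limit points of augmented Lagrangian schemes. *Numer. Algorithms* 90, 2022.

[4] R. Andreani, G. Haeser, R. W. Prado, M. L. Schuverdt and L. D. Secchin. Global convergence of a second-order augmented Lagrangian method under an error bound condition. Optimization Online, 2024, revised 2025.

[5] R. Andreani, G. Haeser, R. W. Prado and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online, 2025, revised 2026.

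[6] R. Andreani, G. Haeser, A. Ramos and P. J. S. Silva. A second-order sequential optimality condition associated to the convergence of optimization algorithms. *IMA J. Numer. Anal.* 37, 2017.

[7] R. Andreani, L. D. Secchin and P. J. S. Silva. Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints. *SIAM J. Optim.* 28, 2018.

[8] A. V. Arutyunov. *Optimality Conditions: Abnormal and Degenerate Problems.* Kluwer, 2000.

[9] J. Bolte, A. Hochart and E. Pauwels. Qualification conditions in semialgebraic programming. *SIAM J. Optim.* 28, 2018.

[10] X. Chen, L. Guo, Z. Lu and J. J. Ye. An augmented Lagrangian method for non-Lipschitz nonconvex programming. *SIAM J. Numer. Anal.* 55, 2017.

[11] A. De Marchi, X. Jia, C. Kanzow and P. Mehlitz. Constrained composite optimization and augmented Lagrangian methods. *Math. Program.* 201, 2023.

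[12] R. Henrion, A. Jourani and J. Outrata. On the calmness of a class of multifunctions. *SIAM J. Optim.* 13, 2002.

[13] C. Kanzow and J. Krüger. Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567, 2026.

[14] Z. Lu and Y. Zhang. An augmented Lagrangian approach for sparse principal component analysis. arXiv:0907.2079, 2009; *Math. Program.* 135, 2012. Numbering refers to the arXiv version.

[15] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, 1998.
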